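# Distributed Link Scheduling with One-Bit Overhead and Polynomial Backlog

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives two distributed algorithms for scheduling single-hop traffic under primary interference. Both work on every graph and use one-bit control signals that may collide. Nodes share a slot counter. They do not know the network size, the maximum degree $\Delta$, the arrival rates, or the gap $\epsilon$ between load and capacity.

For i.i.d. arrivals of finite variance, the first algorithm keeps mean queues bounded throughout the capacity region, and spends only $O(\sqrt t)$ of the first $t$ slots on control. For Bernoulli or Poisson arrivals its mean queue length, averaged over links, is at most $27/\epsilon$ after a time polynomial in $\Delta$ and $1/\epsilon$. In the worst case, even a centralized scheduler needs order $1/\epsilon$.

The second algorithm uses at most one control bit per node per slot. It allows the rates to change arbitrarily within $1-\epsilon$ times the capacity region, with at most one arrival per link per slot. Its mean queue length, averaged over links and over any initial time interval, is polynomial in $\Delta$ and $1/\epsilon$. None of these bounds depends on the network size.

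## 1. INTRODUCTION

This paper shows that, under primary interference, a distributed scheduler can combine full throughput, one-bit control signals, and an average backlog that is polynomial in the degree and the inverse gap to capacity, however large the network is. We first explain the question and then summarize the results.

Control signals use the same medium as data, so a wireless scheduler should be charged for them. Sanghavi, Bui and Srikant [1] did this accounting for the primary, or node-exclusive, model. For each $k$ they gave an algorithm that spends $4k+2$ round trips per slot on control and achieves $k/(k+2)$ of the capacity region in the remaining time. The overhead thus grows without bound as the guarantee approaches capacity. Their proof also uses a success probability that is exponentially small in the number of nodes, so it gives no size-independent bound on queues.

Later work on carrier sensing (CSMA) reached full throughput with constant overhead. What remains is the price in backlog. We bound it in two settings, each at load $1-\epsilon$ on an arbitrary graph of maximum degree $\Delta$.

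*Stationary traffic (Theorem 1).* The arrivals are those of [1]: i.i.d. in time, of finite variance, and possibly correlated across links. One algorithm achieves the entire capacity region even after its control time is deducted. For Bernoulli or Poisson arrivals, the mean queue length averaged over links is at most $(\Delta+1/\epsilon)^{O(1)}$ at all times, and at most $27/\epsilon$ after $(\Delta+1/\epsilon)^{O(1)}$ slots. The latter bound is worst-case optimal up to an absolute constant, for every $\Delta\ge2$ and $\epsilon\le1/2$.

*Time-varying traffic (Theorem 2).* Each link receives at most one packet per slot, and an adversary may change the rates in every slot. A queue-based algorithm with a single one-bit control phase per slot keeps the mean queue length, averaged over links and time, at most $(\Delta+1/\epsilon)^{O(1)}$. Bursts are also allowed, at an additive cost.

These results have costs. The exponents are large absolute constants, the nodes need a common slot counter, and their memory and computation grow with time. Our bounds for individual links, unlike those for averages, involve a power of the logarithm of the network size.

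Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the algorithms, Section 5 states their guarantees, and Section 6 concludes. Proofs are in the Appendix.

## 2. BACKGROUND AND EXISTING WORK

Tassiulas and Ephremides [2] showed that maximum-weight scheduling achieves the capacity region. Tassiulas [3] gave a randomized version, which Modiano et al. [4] distributed with overhead growing with the network. Constant-overhead schemes for a fraction of the region appear in [5] and [1]. Yi et al. [6] studied how infrequent recomputation exchanges overhead for delay.

CSMA algorithms [7, 8, 9] achieve the whole region with little or no message passing. On general graphs their analyses assume a separation of time scales or use mixing times that grow with the network. Interleaving many CSMA schedules [10, 11, 12] gives low delay once the schedules have converged, and our first algorithm also interleaves independent schedules. To our knowledge, those papers give no size-independent convergence time near capacity on general graphs.

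Size-independent guarantees near capacity are known for trees and for geometric networks [13, 14, 15]. Lotfinezhad and Marbach [16] obtain delay $O(\epsilon^{-3})$ on the torus by a mean-field analysis. For general conflict graphs, high throughput with low delay is computationally hard [17]. We know of no earlier constant-overhead scheduler whose backlog per link is polynomial in $\Delta$ and $1/\epsilon$ on all graphs under primary interference.

Our algorithms call an approximate matching routine. Constant-radius approximations go back to Nguyen and Onak [18], but they inspect neighborhoods of size exponential in $1/\epsilon$. Fischer, Mitrović and Uitto [19] and Huang and Su [20] obtained $\mathrm{poly}(1/\epsilon,\log n)$ rounds with short messages on general $n$-node graphs, for unweighted and weighted matching respectively; see also [21, 22]. We need a weighted version with no dependence on $n$, and we prove one from scratch.

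The routine combines Edmonds' blossoms [23], auctions [24], relaxed slackness [25], and the idea from [19] of putting large search trees on hold. Its weight windows adapt the substitution argument of Bernstein et al. [26]. The schedulers also use multiplicative weights [27], swap rounding [28], the classical median-of-means estimator, and queue weights resembling the exponential rule [29].

## 3. PRELIMINARIES

The network is a finite simple graph $G=(V,E)$ with maximum degree $\Delta$ and no isolated nodes. The queue of each link is held by one end, its *sender*. Nodes know their own links and the slot number, and have private coins.

The active links of slot $t$ form a matching, with indicator vector $D_t$. With $A_t$ the vector of arrivals,
$$q_{t+1}=(q_t-D_t)_++A_{t+1},\qquad q_0=0.$$
Let $\mathcal P$ be the convex hull of all matchings. The capacity region is the union of the sets $(1-\epsilon)\mathcal P$ over $0<\epsilon<1$. We use two traffic models.

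* **Model I.** The vectors $A_t$ are i.i.d. with mean $a\in(1-\epsilon)\mathcal P$, and $A_t(e)$ has variance $\sigma_e^2\le\sigma^2$.
* **Model II.** Each $A_t(e)$ is 0 or 1, and may depend on the whole past. There is an integer $\tau\ge1$ such that, for every multiple $s$ of $\tau$, the conditional mean of $(A_{s+1}+\dots+A_{s+\tau})/\tau$ given the history up to slot $s$ lies in $(1-\epsilon)\mathcal P$.

For $e=uv$ let $d_e=\deg u+\deg v-1$. Order the links at random and keep those that precede all adjacent links. This shows that $(1/d_e)_e\in\mathcal P$. In Model I put $b_e=a_e+1/d_e$. Since $(1+\epsilon/2)(1-\epsilon)+\epsilon/2\le1$,
$$a+\tfrac\epsilon2 b\in\mathcal P.\tag{1}$$
We write $\nu(H)$ for the maximum weight of a matching in a weighted graph $H$.

In a *control phase*, each node either listens or sends one bit over one of its links. The bit is received on that link if the other end is listening and no other neighbor sends to it. Otherwise the bit is lost without notice.

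It is convenient to design in a more generous model. A *$k$-routine*, for $k\ge2$, is a randomized procedure for graphs of degree at most $k$ that runs for $k^{O(1)}$ synchronous rounds. In each round, every node sends each neighbor $k^{O(1)}$ bits and $k^{O(1)}$ *names*. Names are independent uniform numbers in $[0,1]$, of which each node draws $k^{O(1)}$. They are used only in comparisons, as identifiers and random priorities.

To run a routine over control phases, we truncate names to $\lambda=k^{O(1)}$ bits and pad messages to a fixed length. Each bit position of each round gets $8k\lambda$ phases. In each of them a node picks each of its links with probability $1/(2k)$ and sends the corresponding bit, and otherwise listens. Missing bits are read as 0. Nodes of degree above $k$ stay silent, and a node with malformed data sends zeros.

A routine that plans some slots ends as follows. Each node *selects* at most one of its links for each slot, and announces this by sending a 1 on that link and 0 on its other links. A link is active only if its sender selected it and received the 1. A 0 is never read as a 1, so the active links always form a matching.

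## 4. THE ALGORITHMS

We first describe the matching routine and then the two schedulers. Set
$$R=28k^4,\quad U=R^3,\quad L=12kU,\quad K=180k^2L^3U,\quad S=(2K+1)L.$$
The procedure AUCTION takes a subgraph $H$ without isolated nodes, with integer weights $w(e)\in[R,U]$.

A *blossom* is a single node, or the union of an odd number, at least three, of disjoint blossoms (its *children*) joined in a cycle by *blossom links*. AUCTION keeps a nested family of blossoms whose maximal members, the *units*, partition the nodes. It keeps a set $M$ of links between different units, at most one at each unit. It also keeps an integer $y_v$ for each node and $z_B$ for each non-singleton blossom. Define
$$\mathrm{slack}(uv)=y_u+y_v+2\sum_{B\ni u,v}z_B-w(uv).$$
A link of slack 0 is *tight*.

To *lower* a unit, subtract 1 from $y$ at each of its nodes and, unless it is a singleton, add 1 to its $z$. To *raise* it, do the reverse. Slacks inside the unit do not change, and slacks of links leaving it change by one.

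A unit is *free* if it meets no link of $M$. It is a *bidder* if it is free and $y>0$ at all its nodes.

Units may be labelled *outer* or *inner*. Free units are outer. Each link of $M$ joins two unlabelled units, or an outer and an inner one. Each inner unit has a *return link* to an outer unit, its parent. The parent of a matched outer unit is its mate. The labelled units thus form trees rooted at the free units. The *size* of a tree is its number of nodes. A bidder is *blocked* if a tight link joins it to an outer unit of another tree.

### Description of AUCTION

1. **Initialization.** All units are singletons, $M=\emptyset$, and $y\equiv U$. Run $8k^2S^2L$ *stages*. Each stage erases all labels and return links, labels the free units outer, and performs items 2 and 3.

2. **Iteration.** In each of $K$ steps, every unblocked bidder $B$ whose tree has size at most $L$ proposes the first applicable operation below.

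   (a) *Shrink.* A tight link joins $B$ to another outer unit of its tree. With the tree path, this link closes an odd cycle. Make the cycle a free outer unit with $z=0$, and remove its links from $M$.

   (b) *Expand.* A tight link joins $B$ to a non-outer, non-singleton unit $X$ with $z_X=0$. Replace $X$ by its children $X_0,\dots,X_{2r}$, numbered around the cycle from the one meeting $M$. Add the cycle links $X_1X_2,X_3X_4,\dots$ to $M$. If $X$ was inner, choose the direction so that its return link leaves from an $X_i$ with $i$ even. Then label $X_0,\dots,X_i$ alternately inner and outer, with return links $X_0X_1,X_2X_3,\dots$ and the old one at $X_i$. All other children are unlabelled.

   (c) *Take.* A tight link joins $B$ to a non-outer unit $X$, which is matched to $X'$ by a link $g$. Replace $g$ in $M$ by the tight link. If $g$ is tight, raise $X$. Label $X'$ outer, and label $X$ inner with $g$ as its only return link.

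   (d) *Lower.* No tight link leaves $B$. Lower $B$.

   The *support* of a proposal is the tree of $B$, together with $X$ and its mate in cases (b) and (c). Two proposals *clash* if their supports intersect or are adjacent. Proposals draw fresh random priorities, and a proposal is executed if it beats all those it clashes with.

3. **Augmentation.** Each blocked bidder picks a tight link to an outer unit $B'$ of another tree. It proposes to add this link to $M$, and to replace the links of $M$ on the path from $B'$ to its root by the return links on that path. The support is the two trees. Clashes are resolved as above.

4. **Termination.** After the last stage, choose a node in each unit: the end of its link of $M$ if it is matched, otherwise a node with $y=0$ if there is one, and otherwise any node. Match the rest of the unit along blossom links. Output these links together with $M$.

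**Example.** Suppose a triangle $uvx$ has three tight links, $vx\in M$, and $y>0$. The bidder $u$ takes and raises $v$, which makes $x$ the bidder. In a plain auction $x$ would now take $u$, and the bidding would circle the triangle. Here the return link $vx$ places $u$ in the tree of $x$, so $x$ shrinks the triangle. ■

### Description of MATCH

MATCH takes a subgraph with real weights in $[\exp(-2k^3),\exp(2k^3)]$, known to the senders. Weights outside this range are clipped, which never happens in the cases we analyze. For $i=0,\dots,4k^3-1$, let $W=\exp(2k^3)R^{-i}$ and do the following.

1. Run AUCTION on the remaining links of weight above $W/R^2$, with weights $\lfloor w(e)R^3/W\rfloor$.
2. Output the links of the result that have weight above $W/R$, and delete their ends.
3. Delete all other links of weight above $W/R$.

### Algorithm 1 (stationary traffic)

Fix a large absolute constant $c$. *Epoch* $j$ consists of the slots in $[2^j,2^{j+1})$. Those divisible by $g_j=2^{\lfloor j/2\rfloor}$ carry one control phase and no data. The others carry only data.

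Let $k=k_j=2^{\lceil j/c\rceil}$. The following $k$-routine plans epoch $j$, and runs in the control slots of epoch $j-1$. The finitely many epochs for which it does not fit are left idle.

1. **Estimation.** The sender of $e$ averages its arrivals over each of $k^3$ disjoint blocks of $k^6$ slots of epoch $j-2$. Let $\hat a_e$ be the lower median of these averages, capped at 1. Let $\beta_e=\hat a_e+1/d_e$.

2. **Reweighting.** Compute matchings $M_1,\dots,M_{k^4}$. With $m_e(r)$ the number of the first $r$ that contain $e$, put
$$\phi_e(r)=\exp\Big(\frac{r\hat a_e-m_e(r)}{k^2\beta_e}\Big).$$
The matching $M_{r+1}$ is the output of MATCH with weights $\phi_e(r)/\beta_e$.

3. **Sampling.** To *merge* two matchings, keep their common links, and delete each other link independently with probability $k^{-2}$. Of the remaining alternating paths and cycles, discard those with more than $k^3$ links. On each of the others, keep the links of one of the two matchings, chosen by a fair coin. A *sample* is obtained by merging $M_1,\dots,M_{k^4}$ along a complete binary tree.

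4. **Service.** Draw $k^5$ samples with independent randomness. Data slot $t$ of the epoch uses sample number $t\bmod k^5$.

### Algorithm 2 (time-varying traffic)

Fix a large even integer $c$. Call $q^{1/c}$ the *height* of a queue of length $q$, and let $f(q)=\exp(q^{1/c})$.

Every slot has one control phase. *Level* $j\ge1$ has $k=2^j$ and owns the phases of the slots $t\equiv k/2\pmod k$. It cuts time into *frames* of $T_j=k^{c/2}$ slots and selects nothing for the first one. Each later frame is planned during the first half of the preceding frame, as follows.

1. **Recording.** At the start of the preceding frame, senders record their heights $\hat x(e)$. A link is *closed at level $j$* for the planned frame if $\hat x(e)>k$.

2. **Restriction.** Let $\Gamma_j$ consist of the links that, during the planned frame, are closed at no higher level and have no end that selects a link at a higher level. Let $H_j=\{e\in\Gamma_j:\hat x(e)>k/2\}$.

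3. **Selection.** Run MATCH on $H_j$ with weights $\exp(\hat x(e))$. The links of the result that are closed at level $j$ are selected for the whole frame. A node that has selected at a higher level never selects at level $j$.

### Discussion

Half a frame gives level $j$ exactly $T_j/(2k)$ phases, which is enough when $c$ is large. A level $i>j$ finishes planning $T_i/2\ge T_j$ slots before its own frame starts. Its decisions are therefore available when level $j$ begins to plan.

Neither algorithm needs $\epsilon$. In Algorithm 1, aiming at the rates $\hat a+\theta\beta$ would multiply all weights by one common factor, so a single run serves every margin $\theta$. In Algorithm 2, longer queues are handled by slower and more accurate levels, and their weights change slowly enough to allow this.

## 5. ANALYSIS

**Theorem 1.** *Algorithm 1 uses $O(\sqrt t)$ of the first $t$ slots for control. There are absolute constants $C,\gamma>0$ such that, on every graph, in Model I, and for all $t\ge t_0:=(\Delta+\sigma+1/\epsilon)^C$,*
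$$\mathbb E\,q_t(e)\le\frac{13}{\epsilon}\Big(1+\frac{\sigma_e^2}{b_e}\Big)+r_t(e),\qquad r_t(e)\ge0,\qquad \frac1{|E|}\sum_e r_t(e)\le\exp(-t^\gamma).$$

Before time $t_0$ we have $\mathbb E\,q_t(e)\le t_0$. Hence mean queues are bounded uniformly in time at every rate vector in the capacity region. For Bernoulli or Poisson arrivals, $\sigma_e^2\le b_e$, so the average over links is at most $27/\epsilon$ from time $t_0$ on. The same bound holds for every link once also $t\ge(\ln|E|)^{1/\gamma}$.

**Theorem 2.** *For every even $c$ above an absolute constant there is a constant $C_c$ such that, on every graph, in Model II, and for all $T\ge1$, Algorithm 2 satisfies*
$$\frac1{T|E|}\sum_{t<T}\sum_e\mathbb E\,q_t(e)\le C_c\Big((\Delta+1/\epsilon)^c+\tau^{c/(c-2)}\Big).$$
*The same bound holds for $\frac1T\sum_{t<T}\mathbb E\max_e q_t(e)$ if $\Delta$ is replaced by $\Delta+\ln|E|$.*

Both theorems rest on two propositions, proved in Appendix A. Call a node *faulty* if its output over control phases, including the announcements it hears, differs from its output in the ideal run of the routine with the same coins.

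**Proposition 1.** *If $k\ge\Delta$, a $k$-routine can be run in $k^{O(1)}$ control phases so that, for every input, each node is faulty with probability at most $\exp(-k^2)$.*

**Proposition 2.** *MATCH is a $k$-routine. On an input $\Gamma$ of degree at most $k$, its output has expected weight at least $(1-1/k)\nu(\Gamma)$.*

Theorems 1 and 2 are deduced in Appendices B and C. Appendix B also proves that the order $1/\epsilon$ cannot be improved.

**Proposition 3.** *Let $\Delta\ge2$ and $\epsilon\le1/2$. On every $\Delta$-regular bipartite graph there are Bernoulli arrivals in Model I, correlated across links, for which every scheduler has $\liminf_t|E|^{-1}\sum_e\mathbb E\,q_t(e)\ge1/(8\epsilon)$.*

## 6. CONCLUSION AND DISCUSSION

Under primary interference, the tradeoff in [1] between overhead and throughput can be removed at a cost in average backlog that is polynomial in $\Delta$ and $1/\epsilon$. For stationary traffic this cost is transient, and the backlog then has the optimal order.

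We have not tried to make the exponents small, and we do not propose the algorithms as practical protocols. Our results leave open whether constant overhead allows backlog $O(1/\epsilon)$ at all times or under changing rates. They also leave open whether polynomial bounds hold for every individual link with no dependence on the network size.

# APPENDIX

## A. PROPOSITIONS 1 AND 2 AND RELATED LEMMAS

**Proof of Proposition 1.** In one phase, a given bit crosses a given link with probability at least $\frac1{2k}\cdot\frac12\cdot\frac12$. It is therefore missed in its whole block with probability at most $\exp(-\lambda)$.

Let the routine have $r$ rounds. At most $Z=(k+1)^r$ nodes lie within distance $r$ of a node $v$. Node $v$ is not faulty if these nodes miss no bit and their truncated names are all distinct. The probability that this fails is at most
$$k^{O(1)}\big(Z\lambda\exp(-\lambda)+Z^22^{-\lambda}\big).$$
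Since $\ln Z=k^{O(1)}$, a suitable $\lambda=k^{O(1)}$ makes this at most $\exp(-k^2)$. ■

In Lemmas 1–3, $n$ is the number of nodes of $H$.

**Lemma 1.** *Throughout AUCTION:*

1. *$0\le y\le U+1$, $z\ge0$, and all slacks are nonnegative;*
2. *links of $M$, blossom links and return links have slack at most 1;*
3. *the labels form trees as described in Section 4;*
4. *units have at most $L$ nodes and trees have size at most $S$.*

*Moreover, AUCTION is a $k$-routine.*

**Proof.** Executed proposals have disjoint, non-adjacent supports. None of them alters the tree, the target, or the incident slacks of another, so we may perform them one at a time.

Shrink, Expand and augmentation change no slack. The links they add to the classes in (2) are tight or already belong to those classes. Lower is applied only when $y\ge1$ on $B$ and every link leaving $B$ has slack at least 1.

Take raises $X$ only if $X$ is a singleton or $z_X\ge1$. Return links of other units end at outer units. So the only links leaving $X$ that (2) covers are its new link of $M$ and $g$, and both were tight before the raise. Afterwards each node of $X$ lies on a link of slack at most 1, which gives $y\le U+1$. This proves (1) and (2).

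For (3), Shrink contracts a path ending at a root, and Expand replaces an inner unit by an alternating path or acts on unlabelled units. Take detaches $X$ from any parent, makes $X'$ a root, and then hangs the root $B$ below $X$ and $X$ below $X'$. No cycle arises, even if $X$ was in the tree of $B$.

A new blossom lies in a tree of size at most $L$. Only Take can create a larger tree. The new tree consists of $X'$ with its old descendants, and at most $2L$ added nodes. The added nodes lie in the support and hang from the new root, so no other Take of the same step includes them in its own new tree. Any bound of at least $L$ on tree sizes thus grows by at most $2L$ per step. This proves (4).

Finally, trees and supports are connected and have at most $2S$ nodes. Flooding within them, and exchanging the results with neighbors, implements each step in $k^{O(1)}$ rounds with messages of the permitted size. ■

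**Lemma 2.** *The $K$ steps of a stage execute at most $10nU$ operations.*

**Proof.** A node in an outer unit stays in an outer unit until the stage ends. Its $y$ rises only before it becomes outer, and falls only afterwards. So there are at most $n(U+1)$ Lowers, and at most $n(U+1)$ Takes that raise.

After a Take of $X$ that does not raise, the link of $M$ at $X$ is tight. It stays tight until the next Take of $X$, if any, because the mate of $X$ is outer and matched. That next Take therefore raises. Every non-outer unit is one of the at most $2n$ blossoms present when the stage began. Hence there are at most $n(U+1)+2n$ Takes that do not raise.

Blossoms created in the stage are outer and are not expanded in it. So there are at most $n$ Shrinks and at most $n$ Expands. The total is at most $3nU+7n\le10nU$. ■

**Lemma 3.** *The output $N$ of AUCTION satisfies $\mathbb E\,w(N)\ge(1-2/R)\nu(H)$.*

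**Proof.** No operation increases the number of bidders. A blocked bidder stays blocked through the remaining steps of the stage. Indeed, it makes no proposal, so its tree gains no node. The other end of its tight link stays outer, and $y$ never rises at outer nodes, so the link stays tight.

In a step, a support has at most $3L$ nodes, and a node lies in at most $1+2Lk$ supports. A proposal thus clashes with at most $3L(k+1)(1+2Lk)\le18k^2L^2$ proposals, counting itself. It is executed with probability at least $1/(18k^2L^2)$. By Lemma 2, the expected number of proposals, averaged over the $K$ steps, is at most $180k^2L^2nU/K=n/L$.

Let a stage start with $n_0$ bidders. After its $K$ steps let there be $n_1$ bidders, of which $n_2$ are blocked. At each step a bidder proposes, or is blocked, or has one of the at most $n/L$ trees larger than $L$. Averaging over the steps gives $\mathbb E(n_1-n_2)\le2n/L$.

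An augmentation clashes with at most $2S(k+1)(1+Sk)\le8k^2S^2$ proposals. So it is executed with probability at least $p=1/(8k^2S^2)$, and then it removes its bidder. The expected number of bidders after the stage is at most
$$\mathbb E(n_1-pn_2)\le(1-p)n_0+2pn/L.$$
After $L/p$ stages it is at most $2n/L+n\exp(-L)\le3n/L$.

Let $Q=\sum_vy_v+\sum_Bz_B(|B|-1)$. A matching has at most $(|B|-1)/2$ links inside $B$, so Lemma 1(1) gives $\nu(H)\le Q$.

For any node $v$ of a blossom, match the children not containing $v$ in consecutive pairs along the cycle, and recurse in every child. This matches all nodes but $v$, and puts exactly $(|B|-1)/2$ links inside each sub-blossom $B$. It is the matching used in the termination step. By Lemma 1(2),
$$w(N)\ge Q-|N|-\sum_{v\text{ unmatched}}y_v.$$
Only bidders contribute to the last sum, so its mean is at most $3n(U+1)/L\le n/(2k)$. A maximal matching has at least $n/(2k)$ links, and every link weighs at least $R$. So both $n/(2k)$ and $|N|$ are at most $\nu(H)/R$. ■

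The next lemma bounds the cost of fixing the heavy links first.

**Lemma 4.** *Let $F\subseteq H$ be sets of links of a graph $\Gamma$ with positive weights. Suppose $w(e)\le\rho\,w(e')$ whenever $e\notin H$ and $e'\in F$. Let $N$ be a matching in $H$. Obtain $\Gamma'$ from $\Gamma$ by deleting $F$ and the ends of $N\cap F$. Then*
$$\nu(\Gamma)\le w(N\cap F)+\nu(\Gamma')+\big(\nu(H)-w(N)\big)+4\rho\,\nu(H).$$

**Proof.** Let $M^*$ be optimal in $\Gamma$, and let $M=M^*\cap H$. Let $X$ be the union of the components of $M\triangle N$ that contain a link of $F$. Both $M\triangle X$ and $N\triangle X$ are matchings in $H$, and their weights sum to $w(M)+w(N)$. Hence
$$w(M\triangle X)\ge w(M)-\big(\nu(H)-w(N)\big).$$
Also $(M\triangle X)\cap F=N\cap F$.

Add to $M\triangle X$ the links of $M^*\setminus H$ that do not touch it. Each component of $X$ covers at most two nodes missed by $M$, so it excludes at most two such links. Charge these to a link of $F$ in the component. The excluded weight is at most $2\rho(w(M)+w(N))\le4\rho\,\nu(H)$. The resulting matching consists of $N\cap F$ and a matching of $\Gamma'$. ■

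**Proof of Proposition 2.** MATCH is a $k$-routine by Lemma 1. In each iteration all remaining weights are at most $W$. The rounded weights thus lie in $[R,U]$, and rounding loses at most a $1/R$ fraction of each scaled weight. By Lemma 3, the result $N$ on the current subgraph $H$ has $\mathbb E\,w(N)\ge(1-3/R)\nu(H)$.

Apply Lemma 4 to the remaining graph, with $F$ the links above $W/R$ and $\rho=1/R$. The weight already output, plus the optimum of the remaining graph, falls in expectation by at most $7\nu(\Gamma)/R$. No link remains after $4k^3$ iterations, and the total loss is at most $28k^3\nu(\Gamma)/R=\nu(\Gamma)/k$. ■

## B. THEOREM 1 AND RELATED RESULTS

Let $k_*=64(\Delta+\sigma+1/\epsilon)$ and $\theta_e=\epsilon b_e/25$. For $k\ge k_*$ we have $b_e,\beta_e\ge1/k$ and $\theta_e\ge k^{-2}$.

Consider the ideal run for an epoch. Let $p_e$ be the probability that a sample contains $e$, given $M_1,\dots,M_{k^4}$. Call $e$ *good* in the epoch if all of the following hold:

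* $p_e\ge a_e+5\theta_e$;
* at least a fraction $a_e+4\theta_e$ of the samples contain $e$;
* neither end of $e$ is faulty.

**Lemma 5.** *If $k\ge k_*$ and the epoch is not idle, the expected number of links that are not good is at most $|E|\exp(-k)$.*

**Proof.** Call $e$ *accurate* if $|\hat a_e-a_e|\le k^{-2}$. By Chebyshev's inequality, a block average errs by more than $k^{-2}$ with probability at most $\sigma^2/k^2\le1/16$. If $e$ is inaccurate, at least half the blocks err. This has probability at most $2^{k^3}16^{-k^3/2}=2^{-k^3}$.

Condition on the estimates. We have $\exp(-k^3)\le\phi_e(r)\le\exp(k^2)$, so the weights $w_e=\phi_e(r)/\beta_e$ lie in the range of MATCH. In one iteration the exponent of $\phi_e$ changes by $x=(\hat a_e-M_{r+1}(e))/(k^2\beta_e)$, and $|x|\le1/k$. Since $\exp(x)\le1+x+|x|/k$,
$$\phi_e(r+1)-\phi_e(r)\le\frac{w_e}{k^2}\Big[(1+\tfrac1k)\hat a_e-(1-\tfrac1k)M_{r+1}(e)\Big].$$
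Let $\Phi_r=\sum_e\phi_e(r)$. By Proposition 2 and (1), the conditional mean of $\Phi_{r+1}-\Phi_r$ is at most
$$\sum_e\frac{w_e}{k^2}\Big[(1+\tfrac1k)\hat a_e-(1-\tfrac1k)^2\big(a_e+\tfrac\epsilon2b_e\big)\Big].$$
For an accurate link the bracket is at most $-\epsilon\beta_e/2+9\beta_e/k\le-\epsilon\beta_e/3$. For any link it is at most $2\beta_e$. Removing the conditioning,
$$\mathbb E\,\Phi_{r+1}\le\Big(1-\frac{\epsilon}{3k^2}\Big)\mathbb E\,\Phi_r+\frac{3\exp(k^2)}{k^2}\,2^{-k^3}|E|.$$
Since $\Phi_0=|E|$, it follows that $\mathbb E\,\Phi_{k^4}\le2|E|\exp(-\epsilon k^2/3)$.

Call $e$ *short* if $m_e(k^4)<k^4(\hat a_e+\epsilon\beta_e/4)$. A short link has $\phi_e(k^4)>\exp(-\epsilon k^2/4)$. So the expected number of short links is at most $2|E|\exp(-\epsilon k^2/12)\le2|E|\exp(-2k)$.

In a merge, a link lies in a discarded component only if $k^3/2$ consecutive links on one side of it survive. This has probability at most $2\exp(-k/2)\le k^{-2}$. A merge of $M$ and $M'$ therefore contains $e$ with probability at least $(1-2k^{-2})(M(e)+M'(e))/2$. The binary tree has depth $4\log_2k$, so
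$$p_e\ge(1-1/k)\,m_e(k^4)/k^4.$$
If $e$ is accurate and not short, this is at least $a_e+\epsilon b_e/4-3b_e/k\ge a_e+5\theta_e$.

In that case, by Hoeffding's inequality, the fraction of samples containing $e$ is below $a_e+4\theta_e$ with probability at most $\exp(-2\theta_e^2k^5)\le\exp(-2k)$. Adding the faults from Proposition 1, the expected number of links that are not good is at most
$$|E|\big(2^{-k^3}+3\exp(-2k)+2\exp(-k^2)\big)\le|E|\exp(-k).\qquad■$$

We use Kingman's bound [30]: if a random walk starts at 0 and has i.i.d. steps of mean $-\mu<0$ and variance $v$, its supremum has mean at most $v/(2\mu)$.

**Proof of Theorem 1.** Epoch $j$ has $2^{\lceil j/2\rceil}$ control slots, which gives the first claim.

Let $t\ge t_0-1$ lie in epoch $j$, and put $h=\lceil j/2\rceil$. Choose $c$ large, and then $C$ large. Then no epoch from $h$ on is idle, each such epoch consists of whole periods of its samples, and
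$$k_h\ge k_*,\qquad g_h\ge k_j^2,\qquad 2^j/k_j^2\ge k_j^5+2^h.\tag{2}$$

Fix a link $e$ and drop it from the notation. Unrolling the queue recursion, with empty sums allowed,
$$q_{t+1}\le A_{t+1}+\max_{s\ge1}\sum_{i=s}^t(A_i-a-\theta)+Z,\qquad Z=\max_{s\ge1}\sum_{i=s}^t(a+\theta-D_i).$$
By Kingman's bound, the middle term has mean at most $\sigma_e^2/(2\theta)$. By (1), $a+2\theta\le1$, so $Z\le t$ always.

Let $\mathcal G$ be the event that the link is good in all of the epochs $h,\dots,j$. Let $X_i$ indicate that the ideal sample for slot $i$ contains the link, and put $\xi_i=a+2\theta-X_i$. On $\mathcal G$ we have $D_i=X_i$ in the data slots of these epochs. Their control slots are at least $g_h\ge1/\theta$ apart. Hence, for $s\ge2^h$,
$$\sum_{i=s}^t(a+\theta-D_i)\le1+\sum_{i=s}^t\xi_i.$$

On $\mathcal G$, the $\xi_i$ average at most $-2\theta$ over any full period within one of these epochs. Let $Y\ge0$ be the largest sum of $\xi_i$ over an interval of epoch $j$ that ends at $t$ and is at most one period long. Define $Y'$ in the same way at the last slot of epoch $j-1$.

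In any interval $[s,t]$, epoch $j$ contributes at most $Y$ and epoch $j-1$ contributes at most $Y'$. If $s$ precedes epoch $j-1$, that epoch contributes at most $-\theta2^j$. In that case the epochs $h,\dots,j-2$ contribute at most $k_j^5$, and earlier slots at most $2^h$. By (2) these last three contributions have a nonpositive sum. Thus $Z\le1+Y+Y'$ on $\mathcal G$.

Given the matchings $M_r$ of an epoch, the $X_i$ in one period are independent Bernoulli variables of mean $p$. When $p\ge a+5\theta$, Kingman's bound shows that the conditional mean of $Y$ is at most
$$\frac{p}{2(p-a-2\theta)}\le\frac{a+5\theta}{6\theta}\le\frac5\epsilon.$$
The same holds for $Y'$. Therefore
$$\mathbb E\,q_{t+1}(e)\le2+\frac{10}\epsilon+\frac{25\sigma_e^2}{2\epsilon b_e}+t\Pr(\mathcal G^c).$$
Let $r_{t+1}(e)$ be the last term. By Lemma 5, its average over links is at most $t(j+1)\exp(-k_h)$, and $k_h\ge(t/2)^{1/(2c)}$. For large $C$, this average is at most $\exp(-(t+1)^\gamma)$ with $\gamma=1/(3c)$. ■

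**Proof of Proposition 3.** Put $\rho=1-\epsilon$. In each slot, with probability $\rho/\Delta$ every link receives a packet, and otherwise none does. The links split into $\Delta$ matchings, so the rates lie in $\rho\mathcal P$.

The backlog on the links at a node dominates the queue $Q_{t+1}=(Q_t-1)_++B_{t+1}$, where $\mathbb E B=\rho$ and $\mathbb E B^2=\Delta\rho$. Squaring this recursion in steady state gives
$$\lim_t\mathbb E\,Q_t=\frac{\rho(\Delta+1-2\rho)}{2\epsilon}\ge\frac{\Delta}{8\epsilon}.$$
Average over nodes and divide by $\Delta$. ■

## C. THEOREM 2 AND A RELATED LEMMA

Let queue lengths $q,q'$ have heights $x,x'$. Since $|q-q'|\ge|x-x'|\max(x,x')^{c-1}$,
$$|q-q'|\le2^{1-c}k^{c-2}\ \text{ and }\ \max(x,x')\ge k/2\quad\Longrightarrow\quad|x-x'|\le1/k.\tag{3}$$
Let $\nu_t$ be the maximum weight of a matching of $G$ under the weights $f(q_t(e))$.

**Lemma 6.** *For every slot $t$ and every power of two $\kappa\ge\max(16,\Delta)$,*
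$$\mathbb E\sum_ef(q_t(e))D_t(e)\ge(1-8/\kappa)\,\mathbb E\,\nu_t-3|E|\exp(\kappa).$$

**Proof.** Let $x(e)$ be the heights at time $t$, and measure all matchings with the weights $w=\exp(x)$. Consider a level with $k=2^j\ge\kappa$, and its frame containing $t$. For the first frame, take the records to be 0.

The records are less than $2T_j$ slots old, and a queue changes by at most one per slot. For $k\ge16$ and $c\ge8$ we have $2T_j\le2^{1-c}k^{c-2}$. So (3) applies, and gives the following.

* On $H_j$, $|x-\hat x|\le1/k$.
* On $\Gamma_j\setminus H_j$, $x\le k/2+1$.
* On the set $F$ of links of $H_j$ closed at level $j$, $x\ge k-1$.
* On $\Gamma_{j-1}$, whose links are not closed at level $j$, $x\le k+1$.

The last fact, applied at level $j+1$, gives $x\le2k+1$ on $\Gamma_j$. In particular, the recorded weights on $H_j$ are in the range of MATCH.

Let $N$ be the ideal output of MATCH. Its input is fixed before its coins are tossed. By Proposition 2 and the first fact,
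$$\mathbb E\,w(N)\ge\exp(-2/k)(1-1/k)\,\mathbb E\,\nu(H_j)\ge(1-3/k)\,\mathbb E\,\nu(H_j).$$

Apply Lemma 4 to $F\subseteq H_j\subseteq\Gamma_j$, with $\rho=\exp(2-k/2)\le1/(4k)$. Let $I_j$ be the set of links activated by level $j$. Without faults, $I_j=N\cap F$ and $\Gamma_{j-1}=\Gamma'$. Each faulty node costs at most one link of $N\cap F$ and one node of $\Gamma'$. By Proposition 1,
$$\mathbb E\,\nu(\Gamma_j)\le\mathbb E\,w(I_j)+\mathbb E\,\nu(\Gamma_{j-1})+\frac4k\,\mathbb E\,\nu_t+2|V|\exp(2k+1-k^2).$$

Sum this over $k=\kappa,2\kappa,\dots$, up to a level with $T_j>t$, where $\Gamma_j=G$. The sets $I_j$ are disjoint. The graph left below the level with $k=\kappa$ has total weight at most $|E|\exp(\kappa+1)$. The fault terms sum to at most $|E|$, because $|V|\le2|E|$. The lemma follows. ■

**Proof of Theorem 2.** Let $\kappa$ be the least power of two that is at least $\max\big(\Delta,\,22/\epsilon,\,4\tau^{1/(c-2)}\big)$. Then $\tau\le2^{1-c}\kappa^{c-2}$, so (3) gives
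$$f(q')\le\exp(1/\kappa)f(q)+\exp(\kappa)\qquad\text{whenever }|q-q'|\le\tau.\tag{4}$$

Let $\Psi(q)=\sum_e\sum_{i=1}^{q(e)}f(i)$. Since arrivals are 0 or 1 and $f(0)=1$,
$$\Psi(q_{t+1})-\Psi(q_t)\le\sum_e\big[A_{t+1}(e)f(q_t(e)+1)-D_t(e)f(q_t(e))\big]+|E|.$$
Sum this over $s\le t<s+\tau$, where $s$ is a multiple of $\tau$, and use (4) to compare all weights with those at time $s$. By Model II, the arrival terms have mean at most
$$\tau\big[\exp(1/\kappa)(1-\epsilon)\,\mathbb E\,\nu_s+|E|\exp(\kappa)\big].$$
For the service terms, use Lemma 6 and $\nu_t\ge\exp(-1/\kappa)\nu_s-|E|\exp(\kappa)$. This yields
$$\mathbb E\big[\Psi(q_{s+\tau})-\Psi(q_s)\big]\le\tau\big[(-\epsilon+11/\kappa)\,\mathbb E\,\nu_s+6|E|\exp(\kappa)\big].$$

Now $11/\kappa\le\epsilon/2$, $\Psi\ge0$ and $\Psi(q_0)=0$. So the average of $\mathbb E\,\nu_s$ over any initial run of multiples of $\tau$ is at most $12|E|\exp(\kappa)/\epsilon$. Since $(1/d_e)_e\in\mathcal P$, we also have $\sum_ef(q_s(e))\le2\Delta\nu_s$.

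Use (4) again for the slots between multiples of $\tau$. If $T\ge\tau$, rounding $T$ up to a multiple of $\tau$ costs a factor of at most 2. If $T<\tau$, compare directly with $q_0=0$. In both cases
$$\frac1{T|E|}\sum_{t<T}\sum_e\mathbb E\,f(q_t(e))\le\Big(\frac{96\Delta}\epsilon+1\Big)\exp(\kappa)\le\exp(2\kappa).$$

By Markov's inequality, the height of a uniformly random link at a uniformly random time $t<T$ exceeds $2\kappa+u$ with probability at most $\exp(-u)$. Its $c$-th moment is therefore at most a constant, depending only on $c$, times $\kappa^c$. This is the first claim.

Likewise, the largest height at a uniformly random time exceeds $2\kappa+\ln|E|+u$ with probability at most $\exp(-u)$. This gives the second claim. ■

## D. REFERENCES

[1] S. Sanghavi, L. Bui, R. Srikant. Distributed link scheduling with constant overhead. SIGMETRICS, 2007. arXiv:cs/0611064.

[2] L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 1992.

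[3] L. Tassiulas. Linear complexity algorithms for maximum throughput in radio networks and input queued switches. INFOCOM, 1998.

[4] E. Modiano, D. Shah, G. Zussman. Maximizing throughput in wireless networks via gossiping. SIGMETRICS, 2006.

[5] X. Lin, S. Rasool. Constant-time distributed scheduling policies for ad hoc wireless networks. CDC, 2006.

[6] Y. Yi, A. Proutière, M. Chiang. Complexity in wireless scheduling: impact and tradeoffs. MobiHoc, 2008.

[7] L. Jiang, J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Networking*, 2010.

[8] J. Ni, B. Tan, R. Srikant. Q-CSMA: queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. arXiv:0901.2333.

[9] D. Shah, J. Shin, P. Tetali. Efficient distributed medium access. arXiv:1104.2380.

[10] P.-K. Huang, X. Lin. Improving the delay performance of CSMA algorithms: a virtual multi-channel approach. INFOCOM, 2013.

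[11] J. Kwak, C.-H. Lee, D. Y. Eun. Exploiting the past to reduce delay in CSMA scheduling: a high-order Markov chain approach. arXiv:1302.3250.

[12] D. Lee, D. Yun, J. Shin, Y. Yi, S.-Y. Yun. Provable per-link delay-optimal CSMA for general wireless network topology. INFOCOM, 2014.

[13] K. Jung, D. Shah. Low delay scheduling in wireless network. ISIT, 2007.

[14] S. Sarkar, S. Ray. Arbitrary throughput versus complexity tradeoffs in wireless networks using graph partitioning. *IEEE Trans. Automatic Control*, 2008.

[15] D. Shah, J. Shin. Delay optimal queue-based CSMA. SIGMETRICS, 2010.

[16] M. Lotfinezhad, P. Marbach. Throughput-optimal random access with order-optimal delay. arXiv:1009.5944.

[17] D. Shah, D. Tse, J. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Trans. Information Theory*, 2011.

[18] H. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. FOCS, 2008.

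[19] M. Fischer, S. Mitrović, J. Uitto. Deterministic $(1+\epsilon)$-approximate maximum matching with $\mathrm{poly}(1/\epsilon)$ passes in the semi-streaming model and beyond. STOC, 2022.

[20] S.-E. Huang, H.-H. Su. $(1-\epsilon)$-approximate maximum weighted matching in distributed, parallel, and semi-streaming settings. arXiv:2212.14425.

[21] S. Mitrović, W.-H. Sheu. A framework for boosting matching approximation: parallel, distributed, and dynamic. arXiv:2503.01147.

[22] J. Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: a unified framework. arXiv:2611.02105.

[23] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 1965.

[24] D. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. *Annals of Operations Research*, 1988.

[25] H. Gabow, R. Tarjan. Faster scaling algorithms for general graph matching problems. *J. ACM*, 1991.

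[26] A. Bernstein, J. Chen, A. Dudeja, Z. Langley, A. Sidford, T.-W. Tu. Matching composition and efficient weight reduction in dynamic matching. SODA, 2025.

[27] S. Plotkin, D. Shmoys, É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 1995.

[28] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA, 2011.

[29] S. Shakkottai, A. Stolyar. Scheduling for multiple flows sharing a time-varying channel: the exponential rule. *AMS Translations, Series 2*, 2002.

[30] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.
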